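# Learning from Hindsight Instructions at the Cost of a Single Instruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that learns to follow instructions from a teacher who only describes what the agent did. For a teacher of rank $d$ in a finite class $\mathcal F$, Misra, Pacchiano and Schapire proved regret $\widetilde O(\sqrt{dT\log|\mathcal F|})$ over $T$ rounds. We show that $T$ can be replaced by the *load* $M$ of the heaviest instruction. The load of an instruction is the number of times it is requested, multiplied by a bound on its probability under the teacher. Our algorithm, REHIL, has regret $O(\sqrt{d\log|\mathcal F|\min\{T,M\log T\}})$ against an adaptive adversary, up to an additive confidence term. A variant needs no probability bounds and loses only a logarithmic factor. We prove a lower bound that matches up to a constant, including the factor $\log T$, in a broad range of parameters. Finally, we give instances on which REHIL has regret $O(\sqrt{\log T})$ while every algorithm that learns from sampled rewards has regret $\Omega(T^{1/4})$.

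## 1 Introduction

It is often easier to describe a behavior than to demonstrate one. Suppose a household robot is asked to go to the kitchen and ends up by the sofa. A user who cannot operate the robot can still say which instruction it has just carried out. This label is of little use for the current request, but it will help when someone later asks for the sofa.

Misra et al. (2024) formalized this interaction as Learning from Hindsight Instruction (LHI). They considered a teacher whose distribution has rank $d$, with a known response embedding and an instruction embedding from a class $\mathcal F$. If all embeddings have norm at most $B$, their algorithm LORIL has, with probability $1-3\delta$, regret

$$O\Big(B\sqrt{Td\log(1+TB)}+\sqrt{Td\log(T|\mathcal F|/\delta)\log(1+TB)}\Big).\tag{1}$$

Contextual bandit methods already do slightly better. The indicator that the teacher's label equals the request is an unbiased sample of the hidden reward. Passing this bit to SquareCB.Lin (Foster et al., 2020) gives expected regret $O(\sqrt{dT\log|\mathcal F|})$, the best worst-case guarantee we know of. First-order methods replace $T$ by a cumulative reward or loss (Foster and Krishnamurthy, 2021). These reductions discard the label "sofa" whenever the request was "kitchen". So (1) does not yet show what hindsight labels are worth.

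We show that with hindsight labels the agent pays only for the heaviest instruction. Let $n_T(x)$ count the requests for $x$, and let $v(x)\le1$ bound the probability that the teacher says $x$. Bound (1) depends on $T=\sum_x n_T(x)$, and the cumulative reward can be of order $\sum_x n_T(x)v(x)$. Our algorithm REHIL depends instead on $M=\max_x n_T(x)v(x)$. With probability $1-\delta$, its regret is

$$O\Big(\sqrt{d\log(|\mathcal F|/\delta)\,\min\{T,\;M\log T\}}+\log(1/\delta)\Big).$$

This needs no norm bound and no knowledge of $T$ or $M$, and it is never worse in order than the bandit guarantee.

For example, suppose $N$ instructions are requested equally often. The trivial choice $v\equiv1$ already reduces the leading term by a factor of $\sqrt N$, up to a logarithm. If each instruction has probability $O(1/N)$, the factor is $N$. A second algorithm obtains this gain without being told $v$.

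We first prove lower bounds, which show that this rate is optimal and that no reduction to reward feedback can attain it. We then present the algorithms and their analysis. Section 6 discusses earlier work, and the appendices contain complete proofs.

## 2 Preliminary and Overview

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\|u\|_A^2=u^\top Au$ for positive definite $A$.

**Learning from Hindsight Instruction.** The sets of contexts $\mathcal S$, instructions $\mathcal X$ and responses $\mathcal Y$ are finite but arbitrarily large. Round $t$ has three steps.

1. The world chooses $(s_t,x_t)$, possibly as a function of the entire past.
2. The agent chooses a distribution $q_t$ on $\mathcal Y$ and plays $y_t\sim q_t$.
3. The agent observes a label $x'_t\sim\mathbb P(\cdot\mid y_t,s_t)$.

The reward $\mathbb P(x_t\mid y_t,s_t)$ stays hidden.

**Low-Rank Teacher Model.** We keep the realizability assumption of Misra et al. (2024) and drop their boundedness assumption.

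**Assumption 1 (Realizability).** The agent knows a map $g^\star:\mathcal Y\times\mathcal S\to\mathbb R^d$ and a finite class $\mathcal F$ of maps $\mathcal X\to\mathbb R^d$. For all $f\in\mathcal F$ and all $(y,s)$, the function $f(\cdot)^\top g^\star(y,s)$ is a distribution on $\mathcal X$. For some $f^\star\in\mathcal F$, we have $\mathbb P(x\mid y,s)=f^\star(x)^\top g^\star(y,s)$.

Let $\mathcal G$ be the range of $g^\star$. In the upper bounds we assume that $\mathcal G$ spans $\mathbb R^d$, since restricting to its span only decreases $d$.

**Regret.** Define $\rho_t(y)=\max_{y'}\mathbb P(x_t\mid y',s_t)-\mathbb P(x_t\mid y,s_t)$ and $\bar\rho_t=\mathbb E_{y\sim q_t}\rho_t(y)$. The regret and its conditional-mean version are

$$\mathrm{Reg}(T)=\sum_{t\le T}\rho_t(y_t),\qquad \overline{\mathrm{Reg}}(T)=\sum_{t\le T}\bar\rho_t .$$

**Load.** Let $v^\star(x)=\max_{y,s}\mathbb P(x\mid y,s)$. A *ceiling* is a function $v:\mathcal X\to[0,1]$ with $v\ge v^\star$. The agent always knows two ceilings: the constant $1$, and $\max_{f\in\mathcal F,g\in\mathcal G}f(x)^\top g$. With $n_T(x)=|\{t\le T:x_t=x\}|$, the *load* is

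$$M_T(v)=\max_{x\in\mathcal X}\;n_T(x)\,v(x)\;\le\;T.$$

## 3 Lower Bounds in the Low-Rank Case

We begin with the regret that a given load forces. The construction presents instructions in levels. Each level has twice as many instructions as the previous one, and each of them is half as likely and is requested twice as often. All levels therefore have the same load, while their lengths grow geometrically. The data from earlier levels are too few to resolve the next one, so the agent pays again at each level.

**Theorem 1.** Let $d\ge2$, $K\ge1$, $M\ge1$ and $T\ge 8dMK^2$ be integers, and set
$$L=\min\Big\{K,\ \Big\lfloor\log_4\frac{T}{2dMK^2}\Big\rfloor\Big\}.$$
There are an embedding $g^\star$ in $\mathbb R^d$, a class with $|\mathcal F|\le2^K$, a ceiling $v$ valid for the whole class, and a fixed sequence $(s_t,x_t)_{t\le T}$ with $M_T(v)=M$, such that the following holds. For every algorithm there is an $f^\star\in\mathcal F$ for which, with probability at least $1/7$,
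$$\mathrm{Reg}(T)\ge\tfrac1{80}\sqrt{dMKL}.$$

Call an algorithm *reward-based* if it uses $x'_t$ only through the bit $\mathbf 1\{x'_t=x_t\}$. Such algorithms cannot approach this rate.

**Proposition 2.** Let $T=2N^2$ for an integer $N\ge1$. There is an instance with $d=|\mathcal F|=2$, a ceiling $v$ valid for the whole class, and $M_T(v)=1$, such that the following holds. For every reward-based algorithm there is an $f^\star\in\mathcal F$ for which $\mathrm{Reg}(T)\ge\frac1{32}(T/2)^{1/4}$ with probability at least $1/7$.

Both results are proved in Appendix A.

## 4 Provable Learning with Load-Dependent Regret

LORIL gives every instruction the same confidence radius. In effect, each request is charged the estimation error of the whole model. We instead divide one error budget among the instructions, and charge each request only the share of its own instruction. The shares are unknown, so the exploration rule must work without them.

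Fix $\delta\in(0,1/2]$ and put
$$\beta=\ln(2|\mathcal F|/\delta)>1,\qquad \Lambda_t=\ln(1+t/\beta).$$

**Forecasts.** In round $t$, let $\bar f_t$ be the average of the maps $f\in\mathcal F$ with weights proportional to $\prod_{l<t}f(x'_l)^\top g^\star(y_l,s_l)$. Then $\bar f_t(\cdot)^\top g$ is a distribution for each $g\in\mathcal G$. The teacher's labels are used only here.

**The Table.** The agent keeps a table of records $(g_i,w_i,z_i)$. Each consists of a feature $g_i\in\mathcal G$, a weight $w_i>0$ and a forecast $z_i:\mathcal X\to[0,1]$. Records are never revised.

By the Kiefer–Wolfowitz theorem (Appendix C), there is a distribution $\pi$ on $\mathcal G$ such that
$$A=\sum_g\pi(g)gg^\top\quad\text{satisfies}\quad\|g\|_{A^{-1}}^2\le d\ \text{ for all }g\in\mathcal G.\tag{2}$$
The table starts with a record $(g,\beta\pi(g),0)$ for each $g$ in the support of $\pi$.

**Rehearsal.** Let $I$ be an index on features, computed from the current table. To *rehearse* in round $t$, the agent does the following for $j=1,\dots,d$.

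1. Recompute $I$ and choose $y_{t,j}\in\arg\max_y I(g^\star(y,s_t))$. Write $g_{t,j}=g^\star(y_{t,j},s_t)$.
2. Append the record $(g_{t,j},\,1/d,\,\bar f_t(\cdot)^\top g_{t,j})$.

It then plays $y_{t,j}$ for a uniformly random $j\in[d]$. The loop needs no feedback. Its purpose is to avoid a start-up cost linear in $d$.

**REHIL Algorithm.** The name stands for **RE**hearsal from **H**indsight **I**nstruction **L**abels. Given a ceiling $v$ and a parameter $\kappa_t>0$, its index is

$$I(g)=\theta^\top g+\kappa_t\sqrt{v(x_t)}\,\|g\|^2_{\Sigma^{-1}},\tag{3}$$

where
$$\Sigma=\sum_iw_ig_ig_i^\top,\qquad\theta=\Sigma^{-1}\sum_iw_ig_i\min\{z_i(x_t),v(x_t)\}.$$

The elliptic bonus in (3) is squared, so no confidence radius appears. When the load is nearly as large as the horizon, the algorithm uses the log-determinant rule of Foster et al. (2020) instead.

> **Algorithm 1: REHIL$(g^\star,\mathcal F,v,\delta)$.** In round $t$, observe $(s_t,x_t)$ and compute $\bar f_t$.
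>
> - If $M_t(v)\Lambda_t\le t$, rehearse with index (3), using $\kappa_t=\sqrt{\beta n_t(x_t)/D_t}$ and $D_t=2d\Lambda_t$.
> - Otherwise set $\eta_t=\sqrt{\beta/(dt)}$ and play from a maximizer $q_t$ of
> $$\mathbb E_{y\sim q}\big[\bar f_t(x_t)^\top g^\star(y,s_t)\big]+\eta_t\ln\det V_q .$$
> Here $V_q=\mathbb E_{y\sim q}[g^\star(y,s_t)g^\star(y,s_t)^\top]$, restricted to the span of $\{g^\star(y,s_t)\}_{y\in\mathcal Y}$.

**Learning without a Ceiling.** For a rich class, every known ceiling may be far above $v^\star$. Our second index estimates the scale from the table.

A *representation* of $g\in\mathcal G$ is a vector $a$ with $g=\sum_iw_ia_ig_i$. Its *cost* is $\max\{\sum_iw_ia_i^2,\ \max_i|a_i|\}$. Let $\sigma(g)$ be the least cost, which is positive because $g\neq0$, and let $a$ attain it. Define

$$\hat p(g)=\sum_iw_ia_iz_i(x_t),\qquad \hat v(g)=\frac1{\sigma(g)}\sum_iw_ia_i^2z_i(x_t),\qquad b(g)=\kappa_t\sigma(g),$$

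$$I(g)=\hat p(g)+b(g)\sqrt{\hat v(g)}+b(g)^2.\tag{4}$$

> **Algorithm 2: Ada-REHIL$(g^\star,\mathcal F,\delta)$.** In every round $t$, rehearse with index (4), using $\kappa_t=\sqrt{\beta n_t(x_t)/D_t}$ and $D_t=18d\ln^2(edt)$.

**Computational Efficiency.** The design $\pi$ is computed once. Each forecast requires a pass over $\mathcal F$, and each rehearsal requires $d$ maximizations over $\mathcal Y$. The log-determinant rule and the cost $\sigma(g)$ are convex programs. We make no efficiency claim for sets too large to enumerate.

## 5 Theoretical Analysis

The following is our main result.

**Theorem 3 (Regret bound of REHIL).** Suppose Assumption 1 holds and $v$ is a ceiling. With probability at least $1-\delta$, for all $T\in\mathbb N$, Algorithm 1 satisfies
$$\overline{\mathrm{Reg}}(T)\le28\sqrt{d\beta\,\min\{T,\ M_T(v)\Lambda_T\}},\qquad \mathrm{Reg}(T)\le2\overline{\mathrm{Reg}}(T)+\ln(2/\delta).$$

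Since $\mathrm{Reg}(T)\le T$, the theorem gives $\mathrm{Reg}(T)=O(\sqrt{dT\beta})$ on every instance. On the instance of Proposition 2 it gives $O(\sqrt{\log T})$ for constant $\delta$.

**Theorem 4 (Regret bound of Ada-REHIL).** Suppose Assumption 1 holds. With probability at least $1-\delta$, for all $T\in\mathbb N$, Algorithm 2 satisfies
$$\overline{\mathrm{Reg}}(T)\le102\sqrt{d\beta\,M_T(v^\star)}\,\ln(edT),\qquad \mathrm{Reg}(T)\le2\overline{\mathrm{Reg}}(T)+\ln(2/\delta).$$

**Corollary 5 (Minimax rate).** Let $d\ge2$, $M\ge1$, $K\ge1$ and $T$ be integers with $(2dMK^2)^2\le T\le 2^K$. Consider problems of rank $d$ with $|\mathcal F|\le2^K$ and a known ceiling of load at most $M$. The least regret that can be guaranteed with probability $9/10$ is $\Theta(\sqrt{dMK\log T})$, with universal constants.

*Proof.* Apply Theorem 3 with $\delta=1/10$, so that $\beta=O(K)$. In Theorem 1, the conditions give $L=\Theta(\log T)$. ∎

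Both upper bounds rest on the error share of an instruction,
$$Q_T(x)=\sum_iw_i\Big(\sqrt{z_i(x)}-\sqrt{f^\star(x)^\top g_i}\Big)^2,$$
where the sum runs over the table after round $T$. Because records are never revised, $Q_T(x)$ also bounds the corresponding sum at every earlier moment. We also need the Hellinger error of round $t$,
$$H_t=\mathbb E_{y\sim q_t}\sum_x\Big(\sqrt{\bar f_t(x)^\top g^\star(y,s_t)}-\sqrt{\mathbb P(x\mid y,s_t)}\Big)^2 .$$

**Lemma 6.** For either algorithm, with probability at least $1-\delta$, the following hold for all $T$:

- (a) $\sum_{t\le T}H_t\le2\beta$;
- (b) $\sum_xQ_T(x)\le3\beta$;
- (c) $\mathrm{Reg}(T)\le2\overline{\mathrm{Reg}}(T)+\ln(2/\delta)$.

We now outline the argument; the full proofs are in Appendix B. In a rehearsal round, both indices give
$$\bar\rho_t\le c\sqrt{v(x_t)}\,\Big(\kappa_tu_t+\frac{Q_T(x_t)}{\kappa_t}\Big),\tag{5}$$
where $c\le3$, and $v=v^\star$ for Algorithm 2. The quantity $u_t$ measures the novelty of the rehearsed features and satisfies $\sum_{l\le t}u_l\le D_t$.

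The exploration cost $\sum_tu_t$ is paid once, because all instructions use the same table. The share $Q_T(x)$ is charged only when $x$ is requested, and the shares sum to at most $3\beta$. Summing (5) therefore produces a maximum over instructions and gives $O(\sqrt{\beta M_T(v)D_T})$.

## 6 Related Work

**Hindsight and Language Feedback.** Hindsight relabeling was developed empirically by Andrychowicz et al. (2017) and Nguyen et al. (2021), among others. Our protocol and model are those of Misra et al. (2024), the closest earlier work. Xu et al. (2026) analyze general language feedback through a transfer eluder dimension, and show in other examples that it can be exponentially more useful than rewards. Their general regret bounds grow polynomially with $T$.

**Contextual Bandits.** The second branch of Algorithm 1, and its analysis, follow SquareCB.Lin (Foster et al., 2020). First-order guarantees from log-loss regression are due to Foster and Krishnamurthy (2021); see also arXiv:2612.34157 for large action spaces. Proposition 2 applies to all such methods when they are run on sampled rewards. In cross-learning (Balseiro et al., 2019), an action reveals its reward in every context, which gives regret $\widetilde O(\sqrt{|\mathcal Y|T})$ for stochastic rewards. We additionally use the fact that a response's rewards for different instructions form one probability distribution.

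**Techniques.** Regressing on the predictions of an online forecaster is the online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012). Squared elliptic bonuses appear in Jun et al. (2017), Xu and Zeevi (2020) and Hung et al. (2021). Oh and Lee (2026) study them as *quasi-optimism*, and our proof of (5) for index (3) uses the same inequality. Our contribution is to combine these tools with one Hellinger budget shared by all instructions, and to design the scale-free index (4).

Lemma 6(a) is a standard argument (Zhang, 2006; Foster et al., 2021). The buckets in Lemma 11 follow Russo and Van Roy (2013), and related partitions bound sensitivities in Musco et al. (2022). Theorem 1 uses Assouad's method. Geometrically growing stages were used to obtain logarithmic factors in linear bandit lower bounds by Li et al. (2019).

## 7 Conclusion

With a low-rank teacher, regret is governed by the load of a single instruction, and this guarantee is impossible with reward feedback. Our rate is exact up to constants in the range of Corollary 5. It is within a factor $O(\sqrt{\log T})$ of optimal throughout the range of Theorem 1. When the load is of order $T$, we recover the SquareCB.Lin rate and do not improve it. It remains open whether the extra logarithmic factor in Theorem 4 is necessary, and what can be achieved when $g^\star$ is unknown.

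## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
- M. Andrychowicz et al. Hindsight experience replay. NeurIPS, 2017.
- S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, J. Schneider. Contextual bandits with cross-learning. NeurIPS, 2019.
- *Efficient first-order contextual bandits with large action spaces.* arXiv:2612.34157, 2026.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. NeurIPS, 2021.
- Y.-H. Hung, P.-C. Hsieh, X. Liu, P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. AAAI, 2021.
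- K.-S. Jun, A. Bhargava, R. Nowak, R. Willett. Scalable generalized linear bandits: online computation and hashing. NeurIPS, 2017.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- D. Misra, A. Pacchiano, R. Schapire. Provable interactive learning with hindsight instruction feedback. ICML, 2024. arXiv:2404.09123.
- C. Musco, C. Musco, D. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS, 2022.
- K. Nguyen, D. Misra, R. Schapire, M. Dudík, P. Shafto. Interactive learning from activity description. ICML, 2021.
- M. Oh, H. Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
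- W. Xu, A. Nie, R. Zheng, A. Modi, A. Swaminathan, C.-A. Cheng. Formalizing learning from language feedback with provable guarantees. ICML, 2026. arXiv:2506.10341.
- Y. Xu, A. Zeevi. Upper counterfactual confidence bounds: a new optimism principle for contextual bandits. Preprint, 2020.
- T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

## Appendix A. Lower Bound Proofs

### A.1 Proof of Theorem 1

**The instance.** Let $k=\lfloor d/2\rfloor$, $m=\lfloor K/L\rfloor$ and $J=mL$. Then $k\ge d/3$ and $K/2\le J\le K$. Set
$$\alpha=\frac1{4J},\qquad \varepsilon_\ell=\frac{2^{-\ell}}{4\sqrt{kmM}}\quad(\ell\in[L]).$$
Take $\mathcal S=[k]$ and $\mathcal Y=\{-1,1\}$. Let the $2k$ vectors $g^\star(y,s)$ be distinct standard basis vectors, so that every teacher has the required linear form.

The instructions are the tuples $(s,\ell,j,i)$ with $s\in[k]$, $\ell\in[L]$, $j\in[m]$ and $i\in[2^\ell]$, together with two symbols $\bot$ and $\circ$. For each $\zeta\in\{-1,1\}^{L\times m}$, define a teacher by
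$$\mathbb P_\zeta\big((s,\ell,j,i)\mid y,s'\big)=\alpha2^{-\ell}(1+y\zeta_{\ell j}\varepsilon_\ell)\,\mathbf 1\{s'=s\}.$$
The tuples have total mass at most $2J\alpha=1/2$. The rest goes to $\bot$, and $\circ$ has probability zero. These $2^J$ teachers form $\mathcal F$. A common ceiling is
$$v(s,\ell,j,i)=2\alpha2^{-\ell},\qquad v(\bot)=1,\qquad v(\circ)=0.$$

The world goes through the levels $\ell=1,\dots,L$ in order. At level $\ell$ it requests each $x=(s,\ell,j,i)$, in context $s$, exactly $M/v(x)=2JM2^\ell$ times. Level $\ell$ lasts $2kmJM4^\ell$ rounds, so it ends by round $\frac83kmJM4^\ell$. For $\ell=L$ this is at most $\frac43dK^2M4^L\le T$. All remaining rounds request $\circ$. Hence $M_T(v)=M$.

**Information.** Let $\zeta$ and $\zeta'$ differ only in coordinate $(\ell,j)$. For any $(y,s)$, the two label distributions differ only on $2^\ell$ tuples and on $\bot$. Bounding their KL divergence by their $\chi^2$ divergence gives
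$$\mathrm{KL}\le 2^\ell\,\frac{(2\alpha2^{-\ell}\varepsilon_\ell)^2}{\alpha2^{-\ell}/2}+\frac{(2\alpha\varepsilon_\ell)^2}{1/2}\le10\alpha\varepsilon_\ell^2.\tag{6}$$
By the chain rule, the laws of the interaction up to the end of level $\ell$ have KL divergence at most
$$\tfrac83kmJM4^\ell\cdot10\alpha\varepsilon_\ell^2=\tfrac5{12}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So in any round $t$ that requests a tuple with indices $(\ell,j)$,
$$\Pr\nolimits_\zeta[y_t\ne\zeta_{\ell j}]+\Pr\nolimits_{\zeta'}[y_t\ne\zeta'_{\ell j}]\ge\tfrac12 .$$
For uniformly random $\zeta$, the agent therefore errs with probability at least $1/4$ in each such round.

**Regret.** An error on an instruction $x$ of level $\ell$ costs $v(x)\varepsilon_\ell$. Erring in every round would cost
$$R=\sum_{\ell=1}^L km2^\ell M\varepsilon_\ell=\tfrac14\sqrt{kMJL}.$$
Thus $\mathrm{Reg}(T)\le R$ always, and $\mathbb E_\zeta\mathrm{Reg}(T)\ge R/4$ for some $\zeta$. For this $\zeta$, let $p=\Pr_\zeta[\mathrm{Reg}(T)\ge R/8]$. Then $1/4\le p+(1-p)/8$, so $p\ge1/7$. Finally,
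$$R/8\ge\tfrac1{32}\sqrt{dMKL/6}\ge\tfrac1{80}\sqrt{dMKL}.\qquad∎$$

### A.2 Proof of Proposition 2

Use one context, responses $\pm1$ with standard basis features, and instructions $[N]\cup\{\bot\}$. Put $\alpha=1/(4N)$ and $\varepsilon=1/(4\sqrt N)$. For $\zeta=\pm1$, let $\mathbb P_\zeta(i\mid y)=\alpha(1+y\zeta\varepsilon)$ for $i\in[N]$, with the remaining mass on $\bot$. Take $v(i)=2\alpha$ and $v(\bot)=1$, and request each $i\in[N]$ exactly $2N$ times. Then $M_T(v)=1$.

The reward bit is Bernoulli with mean $\alpha(1\pm\varepsilon)$. As in (6), each round contributes at most $10\alpha\varepsilon^2$ to the KL divergence between the two laws of responses and bits. The total is at most $5/16$. For uniform $\zeta$, a reward-based agent therefore errs with probability at least $1/4$ in each round.

Erring in every round costs $R=2\alpha\varepsilon T=\sqrt N/4$. As before, for some $\zeta$ the regret is at least $R/8$ with probability at least $1/7$. ∎

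## Appendix B. Regret Bounds for REHIL and Ada-REHIL

### B.1 The Error Budget

*Proof of Lemma 6.* Let $\mathbb E_t$ condition on everything before the draw of $y_t$, including $(s_t,x_t)$ and $q_t$. Define
$$Z_t=\sqrt{\frac{\bar f_t(x'_t)^\top g^\star(y_t,s_t)}{\mathbb P(x'_t\mid y_t,s_t)}} .$$
Expanding the square in $H_t$ gives $\mathbb E_tZ_t=1-H_t/2\le e^{-H_t/2}$. Hence $\prod_{t\le T}Z_te^{H_t/2}$ is a nonnegative supermartingale. By Ville's inequality, it stays below $2/\delta$ for all $T$ with probability at least $1-\delta/2$.

The definition of $\bar f_t$ makes the product of the forecasts telescope:
$$\prod_{t\le T}\bar f_t(x'_t)^\top g^\star(y_t,s_t)=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\prod_{t\le T}f(x'_t)^\top g^\star(y_t,s_t).$$
Keeping only the term $f^\star$ gives $\prod_tZ_t\ge|\mathcal F|^{-1/2}$. Therefore $\sum_{t\le T}H_t\le\ln|\mathcal F|+2\ln(2/\delta)\le2\beta$, which is (a).

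The initial records contribute $\sum_g\beta\pi(g)\sum_xf^\star(x)^\top g=\beta$ to $\sum_xQ_T(x)$. The records of a rehearsal round $t$ contribute exactly $H_t$. So (b) follows from (a).

Since $\rho_t(y_t)\in[0,1]$, we have $\mathbb E_te^{\rho_t(y_t)}\le1+(e-1)\bar\rho_t\le e^{2\bar\rho_t}$. Ville's inequality applied to $\exp(\mathrm{Reg}(T)-2\overline{\mathrm{Reg}}(T))$ gives (c) with probability at least $1-\delta/2$. A union bound completes the proof. ∎

From now on we work on the event of Lemma 6 and fix $T$. The remaining arguments are deterministic.

**Lemma 7 (Summation).** Let $\tau\le T$, $\mathcal R\subseteq[\tau]$ and $v:\mathcal X\to[0,1]$. Let $D_t>0$ be nondecreasing. Let $u_t\ge0$ satisfy $U_t:=\sum_{l\in\mathcal R,\,l\le t}u_l\le D_t$ for all $t\le\tau$. With $\kappa_t=\sqrt{\beta n_t(x_t)/D_t}$,
$$\sum_{t\in\mathcal R}\sqrt{v(x_t)}\Big(\kappa_tu_t+\frac{Q_T(x_t)}{\kappa_t}\Big)\le8\sqrt{\beta M_\tau(v)D_\tau}.$$

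*Proof.* Write $M=M_\tau(v)$. We have $n_t(x_t)v(x_t)\le M$ and $u_t/\sqrt{D_t}\le2(\sqrt{U_t}-\sqrt{U_{t-1}})$. So the first terms sum to at most $2\sqrt{\beta MD_\tau}$.

Group the second terms by instruction. By Lemma 6(b), their sum is at most
$$\sqrt{\frac{D_\tau}\beta}\sum_xQ_T(x)\sqrt{v(x)}\sum_{n=1}^{n_\tau(x)}\frac1{\sqrt n}\le2\sqrt{\frac{MD_\tau}\beta}\sum_xQ_T(x)\le6\sqrt{\beta MD_\tau}.\qquad∎$$

When analyzing one rehearsal step of round $t$, we abbreviate
$$p(g)=f^\star(x_t)^\top g,\quad p_i=p(g_i),\quad z_i=z_i(x_t),\quad h_i=(\sqrt{z_i}-\sqrt{p_i})^2,\quad Q=Q_T(x_t).$$
The current table satisfies $\sum_iw_ih_i\le Q$.

### B.2 Regret Upper Bound for REHIL

Let $\mathcal R$ be the set of rehearsal rounds up to $T$. For $t\in\mathcal R$, put $u_t=\frac1d\sum_j\|g_{t,j}\|^2_{\Sigma_{t,j}^{-1}}$, where $\Sigma_{t,j}$ is the matrix used to choose $y_{t,j}$.

**Lemma 8.** For Algorithm 1, inequality (5) holds with $c=2$ for every $t\in\mathcal R$. Moreover, $\sum_{l\in\mathcal R,\,l\le t}u_l\le2d\Lambda_t$ for every $t$.

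*Proof.* Fix a step, and write $v=v(x_t)$ and $\tilde z_i=\min\{z_i,v\}$. Since $p_i\le v$, clipping can only move $\sqrt{z_i}$ closer to $\sqrt{p_i}$. Thus
$$(\tilde z_i-p_i)^2=(\sqrt{\tilde z_i}+\sqrt{p_i})^2(\sqrt{\tilde z_i}-\sqrt{p_i})^2\le4vh_i.$$
We also have $f^\star(x_t)=\Sigma^{-1}\sum_iw_ig_ip_i$. By Cauchy–Schwarz and the AM–GM inequality, every $g$ satisfies
$$|\theta^\top g-p(g)|=\Big|\sum_iw_i(\tilde z_i-p_i)\,g_i^\top\Sigma^{-1}g\Big|\le2\sqrt{vQ}\,\|g\|_{\Sigma^{-1}}\le\sqrt v\Big(\kappa_t\|g\|^2_{\Sigma^{-1}}+\frac Q{\kappa_t}\Big).$$
Let $g^\circ$ be the feature of an optimal response. Then
$$p(g^\circ)\le I(g^\circ)+\frac{\sqrt v\,Q}{\kappa_t}\le I(g_{t,j})+\frac{\sqrt v\,Q}{\kappa_t}\le p(g_{t,j})+2\sqrt v\Big(\kappa_t\|g_{t,j}\|^2_{\Sigma^{-1}}+\frac Q{\kappa_t}\Big).$$
Averaging over $j$ gives (5).

For the second claim, appending $g$ multiplies $\det\Sigma$ by $1+r$, where $r=\|g\|^2_{\Sigma^{-1}}/d$. Since $\Sigma\succeq\beta A\succeq A$, inequality (2) gives $r\le1$, and hence $r\le2\ln(1+r)$. Summing, with $\Sigma$ now denoting the matrix after round $t$,
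$$\sum_{l\in\mathcal R,\,l\le t}u_l\le2\ln\frac{\det\Sigma}{\det(\beta A)}\le2d\ln(1+t/\beta).$$
The last step is Lemma 12, since the appended weight is at most $t$. ∎

**Lemma 9.** If $t\notin\mathcal R$, then $\bar\rho_t\le2d\eta_t+H_t/(2\eta_t)$.

*Proof.* Write $g_y=g^\star(y,s_t)$, $V=V_{q_t}$ and $\eta=\eta_t$. At the maximizer, $V$ is invertible on the span of the $g_y$. The derivative of the objective toward the point mass at any $y$ is nonpositive, so
$$\bar f_t(x_t)^\top g_y+\eta\|g_y\|^2_{V^{-1}}\le\mathbb E_{y'\sim q_t}[\bar f_t(x_t)^\top g_{y'}]+\eta d.$$
Let $\phi=f^\star(x_t)-\bar f_t(x_t)$ and $\epsilon^2=\mathbb E_{y'\sim q_t}(\phi^\top g_{y'})^2$. Then
$$\phi^\top g_y\le\epsilon\|g_y\|_{V^{-1}}\le\eta\|g_y\|_{V^{-1}}^2+\frac{\epsilon^2}{4\eta},\qquad -\mathbb E_{y'\sim q_t}[\phi^\top g_{y'}]\le\epsilon\le\eta+\frac{\epsilon^2}{4\eta}.$$
Adding the three inequalities at an optimal $y$ gives $\bar\rho_t\le\eta(d+1)+\epsilon^2/(2\eta)$.

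For distributions $P,P'$ on $\mathcal X$, Cauchy–Schwarz gives
$$|P(x_t)-P'(x_t)|^2\le\big(\tfrac12\|P-P'\|_1\big)^2\le\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2.$$
Hence $\epsilon^2\le H_t$. ∎

*Proof of Theorem 3.* Let $W=\min\{T,M_T(v)\Lambda_T\}$, and note that $M_t(v)\Lambda_t$ is nondecreasing in $t$. We treat the two kinds of rounds separately. A kind that never occurs contributes zero.

Let $\tau$ be the last round in $\mathcal R$. Then $M_\tau(v)\Lambda_\tau\le\tau$, so $M_\tau(v)\Lambda_\tau\le W$. Lemmas 7 and 8 give
$$\sum_{t\in\mathcal R}\bar\rho_t\le16\sqrt{2d\beta W}\le23\sqrt{d\beta W}.$$

Let $\tau'\le T$ be the last round outside $\mathcal R$. Then $\tau'<M_{\tau'}(v)\Lambda_{\tau'}$, so $\tau'\le W$. Lemmas 9 and 6(a) give
$$\sum_{t\le T,\ t\notin\mathcal R}\bar\rho_t\le2d\sum_{t\le\tau'}\eta_t+\frac\beta{\eta_{\tau'}}\le5\sqrt{d\beta W}.$$
Adding the two bounds proves the first claim. The second is Lemma 6(c). ∎

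### B.3 Regret Upper Bound for Ada-REHIL

Now put $u_t=\frac1d\sum_j\sigma(g_{t,j})$, where each cost is computed just before $g_{t,j}$ is appended.

**Lemma 10.** For Algorithm 2, inequality (5) holds with $c=3$ and $v=v^\star$.

*Proof.* Fix a step, and write $v=v^\star(x_t)$ and $\xi=Q/\kappa_t$. For a feature $g$, abbreviate the quantities in (4) as $\sigma,b,\hat p,\hat v$. Then $\sigma Q=b\xi$.

We have the identity $|z_i-p_i|=2\sqrt{h_i\min\{z_i,p_i\}}+h_i$. The chosen representation satisfies
$$p(g)=\sum_iw_ia_ip_i,\qquad |a_i|\le\sigma,\qquad \sum_iw_ia_i^2\min\{z_i,p_i\}\le\sigma\min\{\hat v,v\}.$$
Cauchy–Schwarz therefore gives
$$|\hat p-p(g)|\le2\sqrt{\min\{\hat v,v\}\,\sigma Q}+\sigma Q\le\sqrt{\min\{\hat v,v\}}\,(b+\xi)+b\xi.\tag{7}$$
Also $\sqrt{z_i}\le\sqrt{p_i}+\sqrt{h_i}$. The triangle inequality in $\ell_2$ with weights $w_ia_i^2/\sigma$ gives
$$\sqrt{\hat v}\le\sqrt v+\sqrt{\sigma Q}\le\sqrt v+(b+\xi)/2.\tag{8}$$
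From (7) we obtain
$$p(g)-I(g)\le\sqrt v\,\xi+b\xi-b^2\le\sqrt v\,\xi+\xi^2/4,$$
and from (7) and (8),
$$I(g)-p(g)\le\sqrt v\,(2b+\xi)+\tfrac32b(b+\xi).$$
Apply the first bound to an optimal response, and the second to the maximizer $g_{t,j}$ of $I$. With $\lambda=b(g_{t,j})+\xi$, this yields
$$\rho_t(y_{t,j})\le2\sqrt v\,\lambda+\tfrac32\lambda^2 .$$
If $\lambda\le\sqrt v/2$, the right side is at most $3\sqrt v\,\lambda$. Otherwise $\rho_t(y_{t,j})\le v\le2\sqrt v\,\lambda$. Averaging over $j$ proves the lemma. ∎

**Lemma 11.** For every $t$, we have $\sum_{l\le t}u_l\le18d\ln^2(edt)$.

*Proof.* Any $r\in\mathbb R^d$ is represented on the initial records by $a_g=g^\top A^{-1}r/\beta$. By (2) and $\beta\ge1$, this representation satisfies
$$\sum_g\beta\pi(g)a_g^2\le\|r\|_{A^{-1}}^2,\qquad|a_g|\le\sqrt d\,\|r\|_{A^{-1}}.\tag{9}$$
In particular, $\sigma(g)\le d$ for all $g\in\mathcal G$.

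Next, the vector $o=\sum_xf^\star(x)$ has $o^\top g=1$ on $\mathcal G$. Hence $\|o\|_A=1$, and Cauchy–Schwarz gives $\|g\|_{A^{-1}}\ge1$ on $\mathcal G$.

**Buckets.** Let $n=dt$. For the analysis only, place the $n$ appended records, in order, into buckets $\mathcal B_1,\mathcal B_2,\dots$. At any moment, let
$$G_k=n^{-2}A+\sum_{i\in\mathcal B_k}g_ig_i^\top .$$
A new record with feature $g$ goes into the first bucket with $\|g\|^2_{G_k^{-1}}\ge1$. An empty bucket always qualifies, so at most $n$ buckets are used. Each insertion at least doubles $\det G_k$. By Lemma 12,
$$|\mathcal B_k|\le d\log_2(1+n^3)\le4.5\,d\ln(en).\tag{10}$$

**Costs.** Suppose $g$ goes into bucket $k+1$ with $k\ge1$. For each $j\le k$, write
$$g=\sum_{i\in\mathcal B_j}c_ig_i+r_j,\qquad c_i=g_i^\top G_j^{-1}g,\qquad r_j=n^{-2}AG_j^{-1}g.$$
Since bucket $j$ rejected $g$,
$$\sum_{i\in\mathcal B_j}c_i^2+n^2\|r_j\|^2_{A^{-1}}=\|g\|^2_{G_j^{-1}}<1.$$
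Average these $k$ decompositions. The buckets are disjoint and their records have weight $1/d$, so record $i$ receives the coefficient $a_i=dc_i/k$. These coefficients satisfy $|a_i|\le d/k$ and $\sum_ia_i^2/d\le d/k$.

The remainder $r=\frac1k\sum_jr_j$ has $\|r\|_{A^{-1}}\le1/n\le1/k$. Representing it on the initial records by (9) gives $\sigma(g)\le2d/k$.

Together with $\sigma\le d$, this shows that a record placed in bucket $k\ge1$ has cost at most $4d/k$. By (10),
$$\sum_{l\le t}u_l\le\frac1d\sum_{k=1}^n|\mathcal B_k|\,\frac{4d}k\le18\,d\ln^2(en).\qquad∎$$

*Proof of Theorem 4.* Apply Lemma 7 with $\tau=T$ and $\mathcal R=[T]$. By Lemmas 10 and 11,
$$\overline{\mathrm{Reg}}(T)\le24\sqrt{18\,d\beta M_T(v^\star)}\,\ln(edT),$$
and $24\sqrt{18}<102$. The second claim is Lemma 6(c). ∎

## Appendix C. Useful Lemmas

**Kiefer–Wolfowitz theorem (1960).** If a finite set $\mathcal G$ spans $\mathbb R^d$, there is a distribution $\pi$ on $\mathcal G$ such that $A=\sum_g\pi(g)gg^\top$ is invertible and $\max_{g\in\mathcal G}\|g\|_{A^{-1}}^2=d$.

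**Ville's inequality.** If $(X_t)_{t\ge0}$ is a nonnegative supermartingale with $X_0=1$, then $\Pr[\sup_tX_t\ge1/\delta]\le\delta$.

**Lemma 12.** Let $A$ be as in (2) and let $\lambda>0$. Let $G=\lambda A+\sum_iw_ig_ig_i^\top$, where $g_i\in\mathcal G$, $w_i\ge0$ and $\sum_iw_i\le w$. Then $\det G/\det(\lambda A)\le(1+w/\lambda)^d$.

*Proof.* By (2), the positive definite matrix $(\lambda A)^{-1/2}G(\lambda A)^{-1/2}$ has trace at most $d(1+w/\lambda)$. Apply the AM–GM inequality to its eigenvalues. ∎
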